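# 1-Planarity up to Bisimulation and Planar Separation of Regular Languages Are Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite satisfiability for modal formulas that offer no choice between alternatives, over frames that can be drawn in the plane. We prove that it is undecidable whether a finite Kripke structure is bisimilar to a finite 1-planar one, that is, one drawn with at most one crossing per edge. Hence it is undecidable whether a regular language has a 1-planar deterministic automaton. Over planar frames, global finite satisfiability is undecidable already for conjunctions of clauses $\Diamond p$, $p\to\Diamond q$ and $\neg(p\wedge q)$. Hence it is undecidable whether two regular languages can be separated by a planar deterministic automaton. General satisfiability is decidable over both classes of frames. The propositional variables and the alphabet are part of the input. The existence of a planar automaton for a single language is left open.

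## 1 Introduction

A Kripke structure is a directed graph, its *frame*, with a valuation of propositional variables. Restricting the frames changes the logic, and much is known about restrictions given by a universal first-order sentence. Satisfiability is decidable when the sentence is Horn [15] or implies transitivity [14]. It is undecidable for some other sentences [11], and no algorithm recognizes the decidable cases [13].

Michaliszyn, Otop and Witkowski [16] showed that finiteness matters here. They constructed a universal sentence for which global satisfiability is decidable and global finite satisfiability is not, and another with the opposite behaviour. Their reductions have three ingredients. A frame condition, designed for the purpose, closes the squares of a grid. A first modal formula lists, for each label, the labels by which it is *followed*. A second modal formula uses disjunction to choose a domino piece in every cell.

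The first modal formula looks harmless. It determines the behaviour of each label up to bisimulation, so its models differ only in how they fold the same trees. We show that such formulas suffice for undecidability, and that the frame condition can be a standard one from graph drawing.

### 1.1 Our contribution and related work

A graph is *1-planar* if it can be drawn in the plane with at most one crossing on each edge. A frame or an automaton is planar, or 1-planar, if its underlying simple undirected graph is. For infinite frames we require this of all finite subgraphs. Both classes of frames are axiomatized by infinite sets of universal sentences, and over both of them global satisfiability is decidable.

**Theorem 1.** *It is undecidable whether a given finite pointed Kripke structure is bisimilar to a finite 1-planar one. Global finite satisfiability over 1-planar frames is undecidable even for formulas that have exactly one model up to global bisimulation.*

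**Theorem 2.** *Global finite satisfiability over planar frames is undecidable for conjunctions of clauses $\Diamond p$, $p\to\Diamond q$ and $\neg(p\wedge q)$, where $p,q$ are distinct variables.*

Every formula in these two theorems has a finite model and has a planar model.

**Theorem 3.** *The following problems are undecidable, with the alphabet part of the input.*

1. *Is a given regular language recognized by a 1-planar deterministic finite automaton (DFA)?*
2. *Given disjoint regular languages $L_+$ and $L_-$, is there a planar DFA that accepts all words of $L_+$ and none of $L_-$? The same holds for DFAs of genus at most $g$, for every fixed $g$.*

Book and Chandra [3] showed that some regular languages have no planar DFA. Bonfante and Deloup conjectured that the least genus of a DFA for a language is computable. They proved this under a condition excluding short cycles [4], and rephrased the problem in terms of directed emulators [5]. For undirected graphs, having a planar emulator is a minor-closed property and is therefore decidable [6]. We do not settle the planar problem for a single language. Theorem 3 shows that it becomes undecidable if each edge may be crossed once, or if some words are left unspecified.

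We use several known devices. Testing a given graph for 1-planarity is NP-complete [8], and bundles of parallel paths are a standard way to forbid crossings in such reductions. Our circuits combine Lichtenstein's planar formulas [12] with the AND/OR constraint graphs of Hearn and Demaine [10]. The quotient of the plane by half-turns is the classical flat tetrahedron. As in [16], finiteness forces a special world, which triggers the tiling problem.

The main difficulty is that the graph to be drawn is not given. Worlds may be duplicated and merged, and this can destroy any gadget. We use Euler's formula to show that too few gadgets are destroyed. Section 3 describes the construction, Section 4 analyses its finite models, and Section 5 derives the three theorems.

## 2 Preliminaries

We use the standard Kripke semantics [2]. A *model* of a formula is a nonempty structure in which the formula holds at every world. Global (finite) satisfiability over a class of frames asks for a (finite) model based on a frame of the class. A bisimulation is *global* if it relates every world of either structure to some world of the other.

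An *emulator* of a digraph $G$ is a finite nonempty digraph $H$ with a homomorphism $\lambda:H\to G$ satisfying the following condition: for every vertex $v$ and every arc $\lambda(v)\to b$ of $G$, there is an arc $v\to w$ with $\lambda(w)=b$. The image of a vertex is its *label*, and the image of an arc is its *type*.

We need Haxell's theorem [9]: if the vertices of a finite graph of maximum degree at most $\Delta\ge1$ are partitioned into classes of size at least $2\Delta$, then some independent set meets every class.

### 2.1 Domino systems

A *domino system* $\mathcal D$ consists of a finite set $D$ of pieces, horizontal and vertical relations $D_H,D_V\subseteq D^2$, and sets $D_L,D_R,D_B,D_T\subseteq D$. A *picture* is a tiling of a finite rectangle that respects $D_H$ and $D_V$, and in which the pieces of $D_L,D_R,D_B,D_T$ occur exactly in the left column, right column, bottom row and top row, respectively. Pictures can describe halting computations, so their existence is undecidable [7].

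After deleting useless pairs, we may assume that $(d,d')\in D_H$ implies $d\notin D_R$ and $d'\notin D_L$, and that $d,d'$ agree on membership in $D_B$ and in $D_T$. We make the symmetric assumption on $D_V$.

We add a blank piece, a *seed* $\sigma$ and a *wire* $\omega$, and consider these rules.

- **(R1)** The right neighbour of $\sigma$ or $\omega$ is $\omega$ or belongs to $D_L\cap D_B$.
- **(R2)** The right neighbour $d'$ of a piece $d\in D\setminus D_R$ satisfies $(d,d')\in D_H$.
- **(R3)** The upper neighbour $d'$ of a piece $d\in D\setminus D_T$ satisfies $(d,d')\in D_V$.

### 2.2 Circuits

A *circuit* is a plane graph, possibly with dangling edges called *inputs*, with two kinds of nodes. An OR node has three edges, and an orientation is *legal* there if one of them points away from it. An AND node has a distinguished edge and at most two others. An orientation is legal there if the distinguished edge points away, or all the others do.

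Take a CNF formula without unit clauses, with its variable–clause incidence graph drawn on the sphere. Crossings are allowed, and some variables have an input attached, which counts as a positive occurrence. We turn it into a circuit by local replacements.

1. Split long clauses, so that each clause has two or three literals.
2. Replace each crossing by Lichtenstein's gadget [12]. This is a planar formula with such clauses, which can be satisfied exactly when each of the two crossing variables has equal copies on its two sides.
3. Replace each variable with $k\ge2$ occurrences by $k$ copies joined in a cycle of implications. Each copy has three occurrences, not all of the same sign.
4. Make each variable an AND node, distinguishing the occurrence whose sign appears once. Make clauses of size three OR nodes, and clauses of size two AND nodes.

Edges may also be subdivided by AND nodes of degree two.

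Given an orientation, declare the distinguished literal of a variable true if and only if its edge points to the variable. If the orientation is legal there, every edge pointing to the variable carries a true literal. Conversely, from a satisfying assignment we get a legal orientation by directing exactly the true occurrences towards their variables. Thus:

- **(C1)** Every satisfying assignment yields a legal orientation. We may direct any chosen inputs of true variables inwards, and all other inputs outwards.
- **(C2)** If an orientation is legal on the nodes replacing a clause, its edges and its variables, then the clause is true. If it is legal on the nodes replacing an input and its variable, and the free end of the input points inwards, then the variable is true.

## 3 A digraph that computes with crossings

Our digraph $G$ has no loops or opposite arcs. Its arcs are divided into *thin arcs* and *cable arcs*, and the arcs of an emulator inherit this division.

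In a drawing of an emulator, vertices are distinct points, and arcs are simple polygonal curves containing no vertex other than their ends. Two curves *meet* if they share a point that is not a vertex. The drawing is *admissible* if:

- **(A1)** each curve meets curves of at most one type other than its own;
- **(A2)** each curve meets at most one cable curve, and two cable curves meet in at most one point.

Every 1-planar drawing is admissible. All three theorems follow from the next statement.

**Proposition 4.** *From $\mathcal D$ one can compute a strongly connected digraph $G$ and a triangle-free graph $\mathcal P$ on its thin arcs such that:*

*(a) if $\mathcal D$ has a picture, then some emulator of $G$ has a 1-planar drawing in which the types of crossing arcs are adjacent in $\mathcal P$;*

*(b) if some emulator of $G$ has an admissible drawing, then $\mathcal D$ has a picture.*

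The idea is as follows. The digraph contains a triangulated sphere with four special vertices, the hubs. A finite emulator drawn in the plane cannot wind twice around every copy of a hub. A hub around which it winds only once starts many computations. If there is no picture, each computation must end in a defect of its own. Euler's formula does not allow that many defects.

### 3.1 The skeleton

Let $C$ be an absolute constant, fixed in Section 4.4, and let $N=12C$. Let $n$ be a large multiple of 4, chosen below.

Triangulate the plane by the lines on which $x$, $y$ or $x+y$ belongs to $\frac1n\mathbb Z$. For each $p\in(N\mathbb Z)^2$, erase the interior of the hexagon
$$p+\{(x,y): |x|,|y|,|x+y|\le 1/4\}$$
and join $p$ to all vertices on its boundary. We call $p$ a *hub*, the new edges *spokes*, and the boundary its *ring*. Vertices other than hubs are *ordinary*, as are edges and triangles containing no hub. Denote this triangulation by $\widetilde K$.

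Let $\Gamma_k$ be the group generated by the half-turns about the points of $(kN\mathbb Z)^2$. Its translations form the lattice $(2kN\mathbb Z)^2$. The quotient $\widetilde K/\Gamma_k$ is a sphere. The *skeleton* is $K=\widetilde K/\Gamma_1$, and we label the vertices of $\widetilde K$ by their images in $K$.

The skeleton has four hubs. Each of its rings has three *corners* and three *sides*. Ring vertices other than corners have degree 5, and all other ordinary vertices have degree 6. Every 3-cycle of $K$ is a face, and the two vertices opposite an edge are nonadjacent.

### 3.2 The circuit

A *cell* is a unit square of the integer grid, named by its lower left corner. Take a variable $[Z,d]$ for each cell $Z$ of the torus $\mathbb R^2/(2N\mathbb Z)^2$ and each piece $d$, including the three new pieces. Write a CNF formula saying that every cell has exactly one piece and that (R1)–(R3) hold.

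Draw the variables of a cell near its centre, and the clauses near the centres and the segments joining adjacent centres. Project this drawing to the sphere, in general position.

For each hub $p$ and each $1\le j\le3C$, attach an input to $[p+(1,j),\sigma]$ and lead it to the ring of $p$. Keep the inputs disjoint, and keep those of $p$ inside the image of the square $p+(-N/2,N/2)^2$. Let $C$ of them end in the interior of each side. Now form the circuit of Section 2.2.

For large $n$, a subdivision of this circuit can be placed in the dual of $K$, as close to the original drawing as we wish. Its nodes are then ordinary triangles. The edges of $K$ that it crosses are *active*. The active ring edges, where the inputs end, are *special*. We *mark* one end of each special edge.

We take $n$ large enough for the following choices. A triangulated disc *surrounds* a node if it contains all ordinary triangles sharing a vertex with that node.

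- Around each variable we fix a small disc surrounding its nodes. In the disc of $[Z,\sigma]$ we fix a *base vertex* $b(Z)$.
- Around each input we fix a disc of ordinary triangles, its *band*. It contains the disc of the input's variable and surrounds the nodes replacing the input, including its crossing gadgets. The bands are pairwise disjoint and contain no ring corners.
- In $\widetilde K$, the *block* of $3\times3$ cells centred at $Z$ surrounds the nodes replacing the clauses that involve $Z$, their edges and their variables.

All these choices are effective.

### 3.3 The digraph

A *cable* $a\Rightarrow b$ consists of $m$ directed paths of length two from $a$ to $b$. All arcs outside cables are thin. A *long path* has $\Lambda$ arcs. The absolute constants $\Lambda$ and $m$ are fixed in Sections 3.4 and 4.1. Every path below has new inner vertices of its own.

The digraph $G$ contains the vertices of $K$, which we call *posts*, and the following parts.

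**Walls.** For a spoke $xy$, add cables $x\Rightarrow y$ and $y\Rightarrow x$. For an ordinary edge $xy$, add a *midpoint* $c$, with cables in both directions between $c$ and each of $x,y$. Add two long paths, the *guards* of $c$, from $c$ to the two posts opposite $xy$.

**Bridges.** For an active edge $xy$, add a path of two thin arcs from one end to the other. A bridge can be drawn on either side of its wall. The corresponding circuit edge will point to the triangle that contains the bridge.

**Nodes.** Let the triangle $xyz$ be a node. Number its edges $1,2,3$, so that edge 1 is $xy$ and is the distinguished edge in an AND node. Let $c_1,c_2,c_3$ be their midpoints. Add vertices $s,w$, long paths from $x$ to $s$ and from $s$ to $w$, and a path from $w$ to each $c_i$, called *leg $i$*.

- In an OR node, the legs have $2,2,1$ arcs.
- In an AND node, they have $1,3,2$ arcs, and we add a long path from $s$ to $y$. The path from $x$ through $s$ to $y$ is the *chord*.

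We call these paths together the *tree* of the node.

**Pins.** Let $xy$ be a special edge with midpoint $c$ and hub $h$. Add *pins* $t_x,t_y$, cables $h\Rightarrow t_x\Rightarrow x$ and $h\Rightarrow t_y\Rightarrow y$, and thin arcs $t_x\to c$ and $t_y\to c$.

The digraph $G$ is strongly connected.

### 3.4 The intended model

We first give standard drawings of a single triangle. Cables are uncrossed, and the cables of walls run along the sides. A bridge runs close to its wall and crosses only the thin arcs that reach the midpoint from its side. In a node these belong to one leg and one guard.

The legs divide a node into three sectors, one at each corner. Guard $i$ can reach its corner by crossing either one of the other two legs. The path from $x$ to $w$ crosses no leg.

In an OR node, any two bridges can be present:

| Bridges present | Legs crossed by guards 1, 2, 3 |
|---|---|
| 1 and 2 | 2, 3, 1 |
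| 1 and 3 | 2, 1, 2 |
| 2 and 3 | 2, 1, 1 |

In an AND node, guards 1 and 3 cross leg 2, and guard 2 crosses leg 3. If bridge 1 is absent, the chord crosses leg 1, which leaves room for bridges 2 and 3. If only bridge 1 is present, the chord crosses legs 2 and 3.

In the triangle between a special edge and its hub, we can draw the bridge and either pin: the bridge crosses the guard and the thin arc of the pin. Without the bridge we can draw both pins. All remaining triangles contain only guards.

No leg, bridge or pin arc has more crossings than it has arcs. Each triangle has boundedly many standard drawings, with boundedly many crossings. Choose $\Lambda$ so large that the crossings of a long path, over all these drawings, can be placed on pairwise different arcs. The drawings are then 1-planar.

Let two thin arcs be adjacent in $\mathcal P$ if they cross in a standard drawing. An arc of a long path has at most one neighbour. Every edge of $\mathcal P$ not involving a long path joins a bridge arc to an arc outside bridges. Hence $\mathcal P$ is triangle-free.

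*Proof of Proposition 4(a).* Suppose there is a picture of width $a$. We tile the torus $\mathbb R^2/(2kN\mathbb Z)^2$, for a large $k$. For $p\in(kN\mathbb Z)^2$ and $1\le j\le3C$, put a seed at $p+(1,j)$. Join it by a horizontal wire to a picture with lower left cell $p+(2+(3C-j)a,\,j)$. These wires and pictures are disjoint. Fill the rest with blanks. Rules (R1)–(R3) hold.

Lift the circuit to the sphere $\widetilde K/\Gamma_k$. The lift is a circuit for the same rules on the larger torus. Four hubs of this sphere, those at $(kN\mathbb Z)^2$, have one copy of each of their special edges. All other hubs have two. By (C1), there is a legal orientation in which exactly the inputs of those four hubs point inwards.

Draw all walls, and fill each triangle with the standard drawing for this orientation. At the four hubs, the bridge of a special edge $xy$ lies outside the ring, and we draw both pins. At every other hub, we draw $t_x$ at one copy of $xy$ and $t_y$ at the other. This gives the required emulator. ∎

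## 4 From a finite model to a picture

We now prove Proposition 4(b). Fix an emulator $H$ with an admissible drawing. By deleting arcs, we may assume that each vertex has exactly one outgoing arc of each required type. We use the words post, hub, midpoint and pin also for vertices with such labels.

**All constants hidden in $O(\cdot)$ are absolute.** In particular, they do not depend on $C$, $n$ or $\mathcal D$.

### 4.1 Recovering the skeleton

Let $r$ be an absolute constant, fixed in Section 4.3, and put $m=64r+11$.

**Lemma 5.** *For every vertex $v$ and every cable leaving its label, one can select $r$ of the corresponding $m$ paths from $v$ so that any two selected paths are disjoint except at their ends.*

*Proof.* By (A2), in any subgraph formed by cable arcs, at least half of the edges form a planar graph. Such a subgraph therefore has a vertex of degree at most 11. So the cable edges have an auxiliary orientation with out-degrees at most 11.

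For each $v$ and each cable, keep $64r$ paths whose first edge is oriented towards $v$. Every middle vertex, and hence every arc, lies on at most 11 kept paths. A kept path thus shares its middle vertex with at most 10 others and meets at most 22 more. Split each family of $64r$ paths into $r$ classes of size 64, and apply Haxell's theorem with $\Delta=32$. ∎

If a selected path crosses itself, cut out the loop. We now build a plane multigraph on the posts, drawing its edges close to the selected paths.

- A selected path between two posts is an edge.
- At each pin, keep one outgoing selected path, and prolong every incoming selected path along it.
- At each midpoint, consider all incident selected paths in cyclic order. They lead to posts with two different labels. Join each path to the next one that leads to the other label.

These edges can be drawn without crossings. The edges made at one midpoint form a connected graph on the posts that its selected paths reach. Every post has a neighbour with each label adjacent to its own in $K$.

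Choose a component such that all other components lie in one of its faces. In this component, repeatedly delete one edge of a face of length two. Call the result $\Sigma$. It is a connected loopless plane multigraph whose faces have length at least three. One face, called *outer*, contains all posts outside $\Sigma$.

An ordinary vertex of $\Sigma$ is *regular* if its degree equals that of its label in $K$, and all its faces are triangles other than the outer face. It then has one edge to each adjacent label, and its triangles are arranged as in $K$. A hub is *regular* if its neighbours are regular and its edges, in cyclic order, go exactly twice around the ring of labels.

### 4.2 Counting the defects

Put
$$X=\sum_{v\text{ ordinary}}\bigl(\deg_\Sigma v-\deg_K\lambda(v)\bigr),\qquad Y=\sum_{\text{faces }f}(|f|-3).$$
For a hub $h$ of $\Sigma$ and a marked label $u$ on its ring, let $d(h,u)\ge1$ count the edges from $h$ to vertices labelled $u$. Let $U$ be the number of pairs with $d(h,u)=1$, and let
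$$W=\sum_{h,u}\max(d(h,u)-2,0).$$

**Lemma 6.** $\;12+X/2+2Y\le (U-W)/C$.

*Proof.* Let $n_a$ count the vertices labelled $a$, and let $e_{ab}\ge n_a,n_b$ count the edges over an edge $ab$ of $K$. Euler's formula gives
$$12+2Y=\sum_v(6-\deg_\Sigma v).$$
The ordinary vertices contribute $\sum_u n_u-X$, where $u$ ranges over the ring labels other than corners.

Write $e_u$ for the number of edges between the ring label $u$ and hubs. Each hub has $3C$ marked labels. So six times the number of hubs equals $(\sum_{u\text{ marked}}e_u+U-W)/C$, and the hubs contribute
$$\frac{U-W}{C}+\frac1C\sum_{u\text{ marked}}e_u-\sum_{u\text{ on a ring}}e_u .$$
No $e_u$ has a positive coefficient here, so replacing it by $n_u$ gives an upper bound. Hence
$$12+2Y+X\le\frac{U-W}{C}+\frac1C\sum_{u\text{ marked}}n_u-\sum_{u\text{ corner}}n_u.\tag{1}$$

If $u$ lies on a side with corners $\alpha,\beta$, then
$$n_u\le\frac{n_\alpha+n_\beta}{2}+\frac12\sum_{ab\text{ on the side}}|n_a-n_b|.$$
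Moreover, $|n_a-n_b|\le(e_{ab}-n_a)+(e_{ab}-n_b)$. Summed over all ring edges, these last bounds total at most $X$. Each side has $C$ marked labels and each corner lies on two sides. So the last two terms of (1) total at most $X/2$. ∎

Put $E=U/C$. By Lemma 6, $E\ge12$, $W\le U$, and $X,Y=O(E)$.

For an ordinary label $a$, let $I_a$ be the total degree of the irregular vertices labelled $a$, and let $I=\sum_aI_a$. At most $X+4Y+3$ ordinary vertices are irregular. Therefore
$$I\le6(X+4Y+3)+X=O(E).\tag{2}$$

**Lemma 7.** *For each ring label $u$, only $O(E)$ edges join vertices labelled $u$ to irregular hubs.*

*Proof.* An irregular hub either has an irregular neighbour, or its edges go around the ring $k\ne2$ times. In the second case it contributes at least $3C$ to $U+W$. So there are $O(E)$ irregular hubs.

For such a hub $h$, let $u'$ minimize $d(h,u')$, and let $i(h)$ count its edges to irregular vertices. Start at an edge from $h$ to label $u$. Pass from edge to edge around $h$, following a fixed direction on the ring of labels, until label $u'$ or an irregular vertex is reached. Each final edge is reached from at most two starting edges. So there are at most $2d(h,u')+2i(h)$ starting edges.

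The quantities $\max(d(h,u')-2,0)$ sum to at most $W/(3C)$, and the quantities $i(h)$ sum to at most $I$. The bound follows. ∎

A *copy* of a triangulated disc $P\subseteq\widetilde K$ maps its vertices, edges and triangles to regular vertices, edges and faces of $\Sigma$, preserving labels and incidence. It need not be injective. Across an edge, the image of one triangle determines the image of the next. So a copy is determined by the image of one triangle, or of one ordinary vertex.

**Lemma 8.** *Let $z$ be an ordinary vertex of a triangulated disc $P$ with $k$ hubs. Among the vertices of $\Sigma$ with the label of $z$, at most*
$$\sum_{y\in P\text{ ordinary}}I_{\lambda(y)}+k\cdot O(E)$$
*are not the image of $z$ under a copy of $P$.*

*Proof.* Fix a shelling of $P$ starting with a triangle at $z$. Each later triangle is attached either along one edge, bringing a new vertex, or along two edges, completing the star of a vertex. Starting from a proposed image $v$ of $z$, extend the map in this order. Steps of the second kind succeed by regularity. So the attempt fails only when some vertex $y$ receives an irregular image.

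If $y=z$, there are at most $I_{\lambda(z)}$ such $v$. Otherwise, the image of the triangle that introduces $y$ determines $v$, by retracing the steps. There are at most $I_{\lambda(y)}$ possible images if $y$ is ordinary. If $y$ is a hub, there are $O(E)$ by Lemma 7. ∎

### 4.3 The circuit works away from defects

An edge of $\Sigma$ is *firm* if its ordinary ends are regular. A regular ordinary vertex is *calm* if its ordinary neighbours are regular. All edges of the faces at a calm vertex are firm.

For each firm ordinary edge $xy$, fix the midpoint at which it was made. The edges made there form a connected graph, and $x,y$ are regular. So all selected paths at this midpoint lead to $x$ or $y$, and at least $r$ lead to each.

For each regular ordinary vertex $x$, also fix a pin through which an edge from a hub to $x$ was made, if there is one. Here we include edges that were later deleted.

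The *equipment* of $x$ consists of the arcs on directed thin paths that have no post as an inner vertex and start at one of the following:

- $x$ itself;
- the fixed pin of $x$;
- the fixed midpoint of a firm edge at $x$.

The number of these arcs is bounded by an absolute constant, independent of $m$. Let $r$ exceed four times this constant.

We redraw each firm edge $e=xy$. For a spoke, use one selected path from its ordinary end. For an ordinary edge, use two selected paths from its fixed midpoint. By (A2) and the choice of $r$, we can choose these paths so that they do not meet the equipment of any regular ordinary vertex on the two faces at $e$.

The new curve crosses no other edge. It therefore lies in a face of $\Sigma-e$ incident with $x$ and $y$. By regularity, the only such face is the quadrilateral formed by the two triangles at $e$. So redrawing the edges one at a time preserves the face structure, and the faces at regular vertices still have no post in their interior.

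**Lemma 9.** *Let $x$ be calm. A bridge starting at $x$ joins the ends of its edge inside one of the two adjacent faces. A tree starting at $x$ lies in its intended face, and its legs end at the fixed midpoints of that face. The guards of the fixed midpoints at $x$ lie in their intended faces. So does the fixed pin of $x$, whose thin arc ends at the fixed midpoint of the special edge.*

*Proof.* Each of these objects starts in a face $F$ at $x$. For the pin, this holds because its path from the hub to $x$ crosses no edge. The object can reach the boundary of $F$ only at corners and fixed midpoints, and there it ends.

It cannot end at a midpoint in the interior of $F$. Both guards of that midpoint would belong to the equipment of $x$, so both would end at corners of $F$. But their ends have distinct nonadjacent labels.

Thus all its ends lie on the boundary of $F$, and their labels identify $F$ as claimed. ∎

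For an active edge whose bridge starts at a calm vertex, direct the corresponding circuit edge towards the face containing the bridge.

**Lemma 10.** *This orientation is legal at every node whose three vertices are calm.*

*Proof.* Each guard in the face meets a leg, because the two other legs together separate its ends. A bridge or chord joining the ends of edge $i$ meets leg $i$ or both other legs. These objects have pairwise disjoint sets of types. By (A1), each arc of a leg meets at most one of them.

In an OR node the legs have five arcs, so the three guards leave room for at most two bridges.

In an AND node the legs have six arcs. Suppose bridge 1 is present. Leg 1 has a single arc, so this bridge and the chord together use at least three arcs. The guards use the other three, and no further bridge is present. ∎

**Lemma 11.** *Let $hxy$ be a face, where $h$ is a hub and $xy$ is a special edge with calm ends. If $h$ has only one edge to each of the labels of $x$ and $y$, then the input at $xy$ points inwards.*

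*Proof.* The hub has selected paths to pins of both kinds. Their prolongations must end at $x$ and $y$, so both vertices have fixed pins.

By Lemma 9, the face contains three connections between $h$ and the fixed midpoint of $xy$: one through each pin, and a guard. They have pairwise disjoint sets of types. A bridge in this face would meet all three, but it has only two arcs. By (A1), it lies in the other face. ∎

### 4.4 The picture

A *site* is a pair $(Z,v)$, where $Z$ is a cell of the torus of Section 3.2 and $v$ is a vertex of $\Sigma$ with the label of $b(Z)$. It is *sound* if some copy of the block centred at $Z$ sends $b(Z)$ to $v$.

Each label occurs boundedly many times in all the blocks together. By Lemma 8 and (2), **only $O(E)$ sites are unsound.**

The copy of a sound site determines its right and upper neighbouring sites. Since copies are determined by one vertex, both maps are injective, and they commute when the site and these two neighbours are sound. By Lemma 10 and (C2), every sound site carries exactly one piece, and neighbouring sound sites obey (R1)–(R3).

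**Lemma 12.** *At least $U-O(E)$ sound sites carry the seed.*

*Proof.* Consider the $U$ pairs $(h,u)$ with $d(h,u)=1$. Let $uu'$ be the special edge at $u$, and let $x$ be the neighbour of $h$ labelled $u$.

Discard the pair if $h$ has an irregular neighbour labelled $u$ or $u'$. This discards at most $I$ pairs, and each remaining pair is determined by $x$. Discard it also if the band of $uu'$ has no copy sending $u$ to $x$. The bands are disjoint and contain no hubs, so Lemma 8 shows that at most $I$ more pairs are lost.

For a remaining pair, each edge from $h$ to label $u'$ lies on a triangle with the edge $hx$. As $x$ is regular, there is only one such edge. By Lemma 11, the input points inwards. By Lemma 10 and (C2), the seed variable at the other end of the band is true.

The image of its base vertex gives a site, and distinct pairs give distinct sites by uniqueness of copies. All but $O(E)$ of these sites are sound. ∎

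**Lemma 13.** *If $\mathcal D$ has no picture, only $O(E)$ sound sites carry the seed.*

*Proof.* From a sound seed, walk right until reaching a piece of $D_R$ or an unsound site. The walk is finite: the right-neighbour map is injective, and the rules never produce a seed. From each piece of $D$ on this walk, go up until reaching a piece of $D_T$ or an unsound site. These walks are finite too, since they start in $D_B$ and never return to it.

Suppose all visited sites are sound. By commutation, sites at the same height in consecutive columns are horizontal neighbours. Membership in $D_L$ and in $D_R$ is constant along a column. So (R2) shows that consecutive columns match and have equal heights. They form a picture, contrary to the assumption.

Hence one of the walks passes from a sound site $z$ to an unsound one. The site $z$ determines the seed: if $z$ carries a piece of $D$, first go down to $D_B$, and then go left to the first seed. By injectivity, each unsound site is entered from at most two sound sites. ∎

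*Proof of Proposition 4(b).* If there is no picture, Lemmas 12 and 13 give $U\le C_0E$ for an absolute constant $C_0$. Fix $C>C_0$. Since $U=CE$ and $E>0$, this is a contradiction. ∎

## 5 Decidable logics that are finitely undecidable

### 5.1 The decidability

Unravelling turns any model into one based on a tree. So global satisfiability over planar frames, and over 1-planar frames, coincides with global satisfiability over all frames. This problem is ExpTime-complete [2].

### 5.2 The undecidability

*Proof of Theorem 1.* Make $G$ a Kripke structure by letting a variable $p_a$ hold only at the vertex $a$. Fix a vertex $a_0$. Let $\tau_G$ say that exactly one $p_a$ holds and that, for every $a$,
$$p_a\to\Bigl(\bigwedge_{a\to b}\Diamond p_b\wedge\Box\bigvee_{a\to b}p_b\Bigr).$$
These are the "followed by" formulas of [16]. Every model of $\tau_G$ maps to $G$ by a bounded morphism, which is onto because $G$ is strongly connected. The finite models are exactly the emulators.

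Likewise, a finite pointed structure is bisimilar to $(G,a_0)$ exactly when its reachable part is an emulator whose root is labelled $a_0$. By Proposition 4, a 1-planar emulator exists if and only if $\mathcal D$ has a picture. ∎

*Proof of Theorem 2.* Obtain $G^\circ$ from $G$ by subdividing each thin arc once. Two distinct vertices of $G^\circ$ *conflict* unless they subdivide arcs adjacent in $\mathcal P$. Let $\ell$ be the number of vertices of $G^\circ$. Take the clauses

1. $p_a\to\Diamond p_b$, for every arc $a\to b$ of $G^\circ$;
2. $\neg(p_a\wedge p_b)$, for conflicting $a,b$;
3. $\Diamond q_1$, $\;q_i\to\Diamond q_{i+1}$ for $1\le i<\ell$, and $q_\ell\to\Diamond p_{a_0}$.

Suppose there is a picture. In the drawing from Proposition 4(a), put a new world at each crossing and on each uncrossed thin arc. The resulting planar structure satisfies the first two groups. Add a loop at every world, and let $q_i$ hold at the worlds from which $p_{a_0}$ is reachable in at most $\ell+1-i$ steps. Since $G^\circ$ is strongly connected, the third group holds too.

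Conversely, take a finite planar model. We use the third group only to obtain a world satisfying $p_{a_0}$. The worlds labelled by vertices of $G$ have unique labels. Choosing witnesses for the diamonds makes them an emulator of $G$. Its cable arcs are drawn as edges of the model, and its thin arcs as paths of two edges.

Cable curves meet nothing. Thin curves that meet have the same middle world. Since $\mathcal P$ is triangle-free, this world carries at most two labels. So the drawing is admissible, and Proposition 4(b) gives a picture. ∎

### 5.3 The automata

*Proof of Theorem 3.* For the first problem, let the letters be the arcs of $G$, and let $L$ consist of the walks starting at $a_0$. In any DFA for $L$, the state reached by a walk determines its last vertex. So these states, with their transitions along arcs, form an emulator.

Conversely, an emulator gives a DFA for $L$. Make its vertices accepting, choose one arc of each required type, and send the missing transitions of each state to a rejecting sink of its own. These pendant sinks preserve 1-planarity. Proposition 4 now applies.

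For the second problem, take $g+1$ disjoint copies of $G^\circ$, with $g=0$ in the planar case. Add a start vertex with an arc to each copy of $a_0$. Let vertices from different copies conflict as well. The letters are the arcs, together with a letter $\#_{ab}$ for every ordered conflicting pair. Define
$$L_+=\{w\,\#_{ab}: w\text{ is a walk from the start to }a\},$$
$$L_-=\{w\,\#_{ab}: w\text{ is a walk from the start to }b\}.$$
These languages are regular and disjoint.

If there is a picture, join $g+1$ planar models from the previous proof to a start state. Let arc letters follow chosen witnesses. Let $\#_{ab}$ lead from each world labelled $a$ to a private accepting sink, and send all remaining transitions to private rejecting sinks. This is a planar separator.

Conversely, take a separator of genus at most $g$. Give a state the label $a$ if some walk to $a$ reaches it. Conflicting labels never share a state. We obtain $g+1$ disjoint subgraphs, each satisfying the first two groups of clauses and containing the label $a_0$. Genus is additive over disjoint unions [1], so one of them is planar. The proof of Theorem 2 gives a picture. ∎

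## 6 Conclusion and future work

Over planar and 1-planar frames, satisfiability is decidable, while finite satisfiability is undecidable even for formulas that offer no choice between alternatives. In particular, no computable function of a DFA bounds the size of the smallest equivalent 1-planar DFA, when one exists. The same is true of smallest planar separators.

In our construction, all information is stored in the positions of bridges, and a bridge must be able to cross other arcs. So the proof does not answer the following question.

*Question 1.* Is it decidable whether a finite Kripke structure is bisimilar to a finite planar one?

Our cables need large out-degree, and our automata need large alphabets.

*Question 2.* Does Theorem 3 hold over a two-letter alphabet?

Finally, our frame classes are given by infinitely many axioms, while those of [16] are given by one.

*Question 3.* For which single universal sentences is it decidable whether a finite structure is bisimilar to a finite structure whose frame satisfies the sentence?
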